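\documentclass[prl,aps,reprint]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\sgn}{sgn}
\begin{document}

\title{Depth Erases Bistability in Nested Networks of Spiking Neurons:\\
A Sharp Threshold for Linear Synapses and Lorentzian Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We determine when a deep hierarchy of clusters of quadratic integrate-and-fire neurons with linear excitatory synapses has more than one steady state. There are $L$ levels, each cluster has infinitely many members, and a total coupling $J$ and a Lorentzian width $\Delta$ are shared equally among the levels. The steady states obey an exact recursion, which is a splitting scheme for the critical Burgers equation. We prove that, as $L\to\infty$, multistability sets in at $J^2\sim(16\pi/3)\Delta\ln L$, and we compute the limiting hysteresis loop. Any fixed coupling therefore leaves a single steady state in a sufficiently deep network. We extend the law to bounded, Lipschitz, nondecreasing response functions, and show that the Lorentzian is the marginal case among symmetric stable distributions.
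\end{abstract}

\maketitle

\paragraph{Introduction.---}
Recurrent excitation allows a population of neurons to fire at either a low or a high rate under the same input. This bistability is the standard model of persistent activity. For globally coupled quadratic integrate-and-fire (QIF) neurons with Lorentzian heterogeneity, it is described by exact firing-rate equations (FREs) \cite{MPR}, which descend from the Ott-Antonsen ansatz \cite{OA}. With synaptic strength $J$ and heterogeneity $\Delta$, some inputs give bistability precisely when $J/\sqrt\Delta>7.796\ldots$

Cortical networks consist of modules within modules \cite{Meunier}, and clustering can itself produce multistability \cite{LKD}. Paz\'o and Cestnik \cite{PC} obtained FREs for any number of nested levels by iterating a reduction for complex Riccati equations. Their iteration requires the synaptic current inside each cluster to be quadratic in the firing rate. The inner levels then only renormalize the parameters of the FREs. Ordinary synapses are linear in the rate, and they destroy the Riccati form. Later classifications of reducible ensembles concern identical units \cite{MD,Tok}. As far as we know, the effect of depth on a heterogeneous QIF network with linear synapses has not been determined.

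In this Letter we solve this problem for the steady states of deep excitatory networks whose coupling and heterogeneity are shared equally among the levels. Depth changes the phase diagram qualitatively. The critical coupling diverges with the number of levels, although each neuron keeps the same total synaptic weight and the same distribution of excitability. We find the exact rate of divergence and the limiting hysteresis loop.

Several ingredients have precedents. Mean-field self-consistency is known to lead to the Burgers equation \cite{BZ}. Quenched disorder rounds first-order transitions \cite{IM,AW}, and common Brownian noise can select a unique equilibrium in games \cite{FP,DF}. Kiselev, Nazarov and Shterenberg proved that the critical Burgers equation forms no shocks \cite{KNS}, by the modulus-of-continuity method of \cite{KNV}. Their gradient bound is exponential in the amplitude, with an unspecified constant. Shock-like data were studied in \cite{AB}. We adapt the method of \cite{KNV,KNS} to a discrete recursion, with a modulus that gives the sharp constant. The converse direction rests on a new jump condition for the multivalued regime, which replaces the Rankine-Hugoniot condition.

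\paragraph{Nested networks of QIF neurons.---}
Each neuron belongs to one cluster of each level $\ell=1,\ldots,L$. Level $L$ is the whole network, and level $0$ is the neuron itself. The voltage obeys
\begin{equation}
\dot V=V^2+\eta_0+\sum_{\ell=1}^L\eta^{(\ell)}+\frac JL\sum_{\ell=1}^L r_\ell ,
\label{qif}
\end{equation}
with reset from $+\infty$ to $-\infty$. Here $J>0$, and $r_\ell$ is the firing rate of the level-$\ell$ cluster containing the neuron. The offset $\eta^{(\ell)}$ is shared within a cluster of level $\ell-1$. Offsets are independent centered Lorentzian variables of half-width $\Delta/L>0$, so their sum has half-width $\Delta$. This is the architecture of \cite{PC} with linear synapses, and $L=1$ is the model of \cite{MPR}.

As in \cite{PC}, every cluster has infinitely many members. We describe this limit by a probability space of neurons with $\sigma$-fields $\mathcal F_0\supset\cdots\supset\mathcal F_L$, where $\mathcal F_L$ is trivial. The conditional expectation $E_\ell$ given $\mathcal F_\ell$ is the average over a level-$\ell$ cluster. The offset $\eta^{(\ell)}$ is $\mathcal F_{\ell-1}$-measurable and independent of $\mathcal F_\ell$. A \emph{steady state} is an integrable single-neuron rate $r_0$ such that
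\begin{equation}
r_0=F\Big(\eta_0+\sum_{\ell=1}^L\eta^{(\ell)}+\frac JL\sum_{\ell=1}^L E_\ell r_0\Big),
\label{steady}
\end{equation}
where $F(I)=\sqrt{I_+}/\pi$ and $I_+=\max(I,0)$. We call the network \emph{monostable} if it has exactly one steady state for every $\eta_0$, and \emph{multistable} otherwise.

\paragraph{Reduction to a recursion.---}
We measure currents in units of $J^2/\pi^2$ and rates in units of $J/\pi^2$, and set
\begin{equation}
x=\frac{\pi^2\eta_0}{J^2},\qquad \nu=\frac{\pi^2\Delta}{J^2},\qquad h=\frac1L .
\end{equation}
Let $P$ be convolution with the density $g$ of one rescaled offset, a Lorentzian of half-width $\nu h$. Starting from $u_0^\pm(x)=u_0(x)=\sqrt{x_+}$, let $u_\ell^\pm(x)$ be the largest ($+$) or smallest ($-$) root $m$ of
\begin{equation}
m=(Pu_{\ell-1}^\pm)(x+hm).
\label{rec}
\end{equation}
Then $u_L^\pm(x)$ are exactly the highest and lowest steady rates of the network. This fact and all the results below are proved in the Supplemental Material.

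The equation $m=G(x+hm)$ solves $u_s=uu_x$ by characteristics over a time $h$. Hence Eq.~\eqref{rec} is the splitting scheme, with step $h$, for the critical Burgers equation
\begin{equation}
u_s=uu_x-\nu(-\partial_x^2)^{1/2}u,\qquad s=\ell/L .
\label{burgers}
\end{equation}
Multistability means that the graph of the discrete solution folds over. Splitting is also used to construct entropy solutions of Eq.~\eqref{burgers} \cite{Ali}, but here the branches of a fold are physical states and must be kept.

\paragraph{Threshold for multistability.---}
Our main result is the following.

\begin{theorem}\label{t1}
For every $\varepsilon\in(0,1)$ there is $L_0$ such that, for all $L\ge L_0$ and all $J,\Delta>0$, the network \eqref{qif} is
\begin{align*}
\text{monostable if }\ &J^2\le(1-\varepsilon)\tfrac{16\pi}{3}\,\Delta\ln L,\\
\text{multistable if }\ &J^2\ge(1+\varepsilon)\tfrac{16\pi}{3}\,\Delta\ln L .
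\end{align*}
\end{theorem}

The constant can be understood as follows. For $\nu=0$, the entropy solution of Eq.~\eqref{burgers} has one shock, of height $3s/4$. For $\nu>0$ there are exact stationary solutions
\begin{equation}
u=\frac{2\nu}{\pi}\arsinh(x/\epsilon),\qquad \epsilon>0 .
\label{arsinh}
\end{equation}
They suggest that a shock of height $d$ has a core of width $\epsilon\approx e^{-\pi d/4\nu}$. A fold should appear when the core is narrower than $h$. For $d=3/4$ this happens when $\nu\ln L$ falls below
\begin{equation}
\lambda_c=3\pi/16 .
\end{equation}

\paragraph{Hysteresis loop.---}
Let $L\to\infty$ with $\nu\ln L\to\lambda\in(0,\infty)$. For $d\le4\lambda/\pi$ put $p(d)=0$. For larger $d$, let $p(d)$ be the root in $(0,1)$ of
\begin{equation}
1-\frac43\,p+\frac13\,p^4=\frac{4\lambda}{\pi d}.
\label{p}
\end{equation}
In this limit a jump of $u^\pm$ with height $d$ and midpoint $\bar u$ moves toward negative $x$, as $s$ increases, with speed
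\begin{equation}
c=\bar u\pm\tfrac12\,d\,p(d)^2 .
\label{kinetic}
\end{equation}
The precise statement is Lemma~\ref{front}. For QIF neurons the jump joins the silent branch $u=0$ to the active branch $x=u^2-su$. Equation~\eqref{kinetic} becomes an ODE for its height $D_\pm(s)$,
\begin{equation}
(2D_\pm-s)\frac{dD_\pm}{ds}=\frac{D_\pm}{2}\left[1\mp p(D_\pm)^2\right],
\label{ode}
\end{equation}
with $D_\pm=3s/4$ for $s\le\lambda/\lambda_c$.

\begin{theorem}\label{t2}
Let $L\to\infty$ with $\nu\ln L\to\lambda\in(0,\infty)$, and put $x^\pm=D_\pm(1)^2-D_\pm(1)$. Then
\begin{equation}
u_L^\pm(x)\to
\begin{cases}0,&x<x^\pm,\\ \frac12+\sqrt{x+\frac14},&x>x^\pm .\end{cases}
\end{equation}
If $\lambda<\lambda_c$, then $x^+<-3/16<x^-$. If $\lambda\ge\lambda_c$, then $x^+=x^-=-3/16$.
\end{theorem}

Thus silent and active states coexist for $x^+<x<x^-$. At the threshold this window closes on the Maxwell point $\eta_0=-3J^2/(16\pi^2)$. The network is deterministic, yet depth makes it select the equal-area rule.

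\paragraph{Other neurons and other distributions.---}
Equation~\eqref{steady} makes sense for other response functions $F$. Among the solutions of $R=F(\eta_0+JR)$, the Maxwell rule selects the one that maximizes $\int_0^{\eta_0+JR}F-JR^2/2$. Let $H(J)$ be the largest jump of this rate as a function of $\eta_0$. For nondecreasing $F$ the function $H$ is nondecreasing, since Burgers shocks from monotone data only grow and merge. It is therefore continuous outside a countable set.

\begin{theorem}\label{t3}
Let $F\ge0$ be bounded, Lipschitz and nondecreasing, and fix a continuity point $J>0$ of $H$. Let the offsets be Lorentzian, and let $L\to\infty$ with $\Delta\ln L\to\lambda\in(0,\infty)$. For large $L$ the network \eqref{steady} is monostable if $\lambda>\frac\pi4JH(J)$, and multistable if $\lambda<\frac\pi4JH(J)$.
\end{theorem}

For QIF neurons $H=3J/(4\pi^2)$, so Theorem~\ref{t1} obeys the same formula. The logarithm, on the other hand, depends on the tails of the heterogeneity.

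\begin{theorem}\label{t4}
Consider QIF neurons whose offsets have characteristic function $\exp(-|\Delta k|^\alpha/L)$. There are constants $c_\alpha,C_\alpha>0$ such that, for all $L\ge1$:

(a) If $1<\alpha\le2$, the network is monostable for $J^2\le c_\alpha\Delta L^{1-1/\alpha}$ and multistable for $J^2\ge C_\alpha\Delta L^{1-1/\alpha}$.

(b) If $\frac12<\alpha<1$, it is multistable for $J^2\ge C_\alpha\Delta$.
\end{theorem}

The critical coupling therefore grows as $L^{1/4}$ for Gaussian offsets, grows as $\sqrt{\ln L}$ for Lorentzian offsets, and stays bounded for $\frac12<\alpha<1$. For $\alpha\le\frac12$ the mean rate is infinite.

\paragraph{Stability.---}
We return to Eq.~\eqref{qif} with Lorentzian offsets. On the Lorentzian manifold, the rate $r=r_1$ and mean voltage $v$ of each level-1 cluster obey \cite{MPR}
\begin{subequations}\label{fre}
\begin{align}
\dot r&=\frac{\Delta}{\pi L}+2rv,\\
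\dot v&=v^2-\pi^2r^2+\eta_0+\sum_{\ell=2}^L\eta^{(\ell)}+\frac JL\sum_{\ell=1}^LE_\ell r .
\end{align}
\end{subequations}
Consider normal modes of the linearized equations whose rate component $\tilde r\,e^{\beta t}$ satisfies $E[(r+r^{-3})|\tilde r|^2]<\infty$.

\begin{proposition}\label{stab}
For all $L$, $J$, $\Delta$ and $\eta_0$, every such mode about the highest or lowest steady state has $\mathrm{Re}\,\beta<0$ or $\beta=0$. About any steady state, every such mode with nonreal $\beta$ decays.
\end{proposition}

This applies to both branches of the loop in Theorem~\ref{t2}, and to the unique state of the monostable phase.

\paragraph{Conclusions.---}
With linear synapses, the nested Riccati reduction gives way to a Burgers flow across levels. This flow determines the onset of multistability and the hysteresis loop of deep networks. Bistability that is robust in a single population is lost when the same coupling and heterogeneity are spread over enough levels. Lorentzian heterogeneity, usually adopted for convenience, is the borderline case for this effect.

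Our results concern steady states and their normal modes. We have not proved global attraction, nor obtained low-dimensional equations for transients. Theorems~\ref{t1}--\ref{t3} are asymptotic in $\ln L$, so a shallow network should be studied with the recursion \eqref{rec}, which is exact at every depth.

\clearpage
\onecolumngrid
\begin{center}{\large Supplemental Material}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

We use rescaled variables and write $\xi_\ell$ for the rescaled offsets. They are Lorentzian unless stated otherwise.

\section{Derivation of the recursion}

Let $u$ be nondecreasing with $|u|\le C(1+|x|^{1/2})$. Then $G=Pu$ is smooth and nondecreasing, with the same growth. The extreme roots of $m=G(x+hm)$ are
\begin{equation}
\max\{m:m\le G(x+hm)\}\qquad\text{and}\qquad\min\{m:m\ge G(x+hm)\}.
\label{roots}
\end{equation}
They are nondecreasing in $x$ and in $G$, and again grow at most like $|x|^{1/2}$. So $u_\ell^\pm$ are well defined.

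For an integrable $\mathcal F_0$-measurable $Y$, put $Y_\ell=E_\ell Y$ and $I_\ell=x+\sum_{k>\ell}(\xi_k+hY_k)$. Steady states are the solutions of $Y=u_0(I_0)$. Since $I_{\ell-1}=I_\ell+hY_\ell+\xi_\ell$,
\[
E_\ell\,u(I_{\ell-1})=(Pu)(I_\ell+hY_\ell).
\]
Induction on $\ell$ and Eq.~\eqref{roots} now give
\begin{equation}
Y\le u_0(I_0)\ \Rightarrow\ Y_\ell\le u_\ell^+(I_\ell),\qquad
Y\ge u_0(I_0)\ \Rightarrow\ Y_\ell\ge u_\ell^-(I_\ell).
\label{comp}
\end{equation}
Conversely, setting $Y_\ell=u_\ell^\pm(I_\ell)$ successively for $\ell=L,\ldots,0$ defines a steady state. Hence $u_L^\pm(x)$ are the extreme steady rates.

Call level $\ell$ \emph{regular} if $u_k^+=u_k^-$ for all $k\le\ell$, and then write $u_\ell$ for the common function. If all levels are regular, Eq.~\eqref{comp} determines $Y_L,\ldots,Y_0$ in turn, and the network is monostable.

For QIF neurons let $\mu=E|\xi_1+\cdots+\xi_L|^{1/2}$, which is a constant multiple of $\sqrt\nu$. Apply Jensen's inequality and the subadditivity of the square root to a level-$\ell$ cluster with input $x$ and rate $m=u_\ell^\pm(x)$. This gives $\sqrt{x_+}-\mu\le m\le\sqrt{x_++m}+\mu$, and therefore
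\begin{equation}
-\mu\le u_\ell^\pm(x)-\sqrt{x_+}\le1+2\mu .
\label{apriori}
\end{equation}
Everything so far also holds for the stable offsets of Theorem~\ref{t4}.

For Lorentzian offsets, monostability in turn implies that all levels are regular. Indeed, at the first irregular level the analytic map $y\mapsto y-hG(y)$ is not injective, so it is not monotone. Hence $u_\ell^+>u_\ell^-$ on an interval. As $g>0$, the inequality is strict everywhere at all higher levels.

\section{Absence of folds}

For nondecreasing $u$ and $y>0$ let $\omega[u](y)=\frac12\sup_x[u(x+y)-u(x-y)]$. As in \cite{KNV,KNS}, the symmetry and unimodality of $g$ give
\begin{equation}
\omega[Pu](z)\le\int_0^\infty\omega[u](\zeta)\,[g(\zeta-z)-g(\zeta+z)]\,d\zeta .
\label{refl}
\end{equation}
The kernel is positive. Applied to an odd function $W$ in place of $\omega[u]$, it gives $PW(z)$.

\begin{lemma}\label{nofold}
For each $\theta\in(0,1)$ there is $C_\theta$ with the following property. Let $u_0$ be nondecreasing with $|u_0(x)-u_0(x')|\le|x-x'|^{1/2}$. Suppose that $\omega[u_\ell](y)\le M+\sqrt y$ for all $y>0$ at every regular level, and that
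\[
\nu L\ge C_\theta,\qquad \frac{2\theta\nu}{\pi}\ln\frac{M^2L}{C_\theta\nu}\ge M>0 .
\]
Then all levels are regular.
\end{lemma}

\subsection{The modulus}

Let $f=\arsinh$ and $j=ff'$, and let $P_t$ be convolution with the Lorentzian of half-width $t$. Write $y+it=\sinh(a+ib)$ with $0<b<\pi$. The harmonic function $a(1-2b/\pi)$ is invariant under $(a,b)\mapsto(-a,\pi-b)$, so it is single valued in the half-plane $t>0$. It grows logarithmically and has boundary values $f$. It therefore equals $P_tf(y)$. Its $t$-derivative is bounded and harmonic, with boundary values $-2j/\pi$. This verifies the solution \eqref{arsinh} and gives
\begin{equation}
P_tf=f-\frac2\pi\int_0^tP_{t'}j\,dt' .
\label{Pf}
\end{equation}

Put $\theta'=(1+\theta)/2$. For $y>0$ let $z=y+(2\theta'/\pi)tf(y)$, so that $y\le z\le(1+t)y$. As $t\to0$,
\[
P_{t'}j(z)\ge(1-o(1))\,j(y)\qquad\text{uniformly in } y>0,\ t'\le t .
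\]
To see this, note that $|d\ln j/d\ln y|\le1$. For $z\le2$, use $P_{t'}j(0)=0$, the uniform convergence $P_{t'}j'\to j'$, and the fact that $j(z)/z$ is bounded below. For $z\ge2$, use the positive kernel in Eq.~\eqref{refl} and keep only $|\zeta-z|\le\sqrt t$.

Concavity gives $f(z)\le f(y)+(2\theta'/\pi)tj(y)$. Hence, by Eq.~\eqref{Pf}, we may fix $t<1$ and $c_1>0$, depending only on $\theta$, with $P_tf(z)\le f(y)-c_1tj(y)$. Define
\[
\epsilon=\nu h/t,\qquad A=2\theta'\nu/\pi,\qquad W(y)=A\arsinh(y/\epsilon).
\]
After rescaling we have $hW(y)\le y$ and
\begin{equation}
(PW)(y+hW(y))\le W(y)-\frac{c_1\nu h\,W(y)}{\sqrt{y^2+\epsilon^2}},\qquad y>0 .
\label{super}
\end{equation}

\subsection{Proof of Lemma~\ref{nofold}}

Let $y_0=\gamma^2M^2$. We choose $\gamma$ small and then $C_\theta$ large, both depending only on $\theta$. Below, $C_0$ denotes absolute constants. If $1+2\gamma\le\theta'/\theta$ and $C_\theta\ge1/(t\gamma^2)$, the hypotheses give
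\begin{equation}
\epsilon\le y_0,\qquad W(y_0)\ge A\ln(2y_0/\epsilon)\ge M+2\sqrt{y_0}.
\label{y0}
\end{equation}
We show by induction that each level $\ell\ge1$ is regular, with $\omega[u_\ell]\le W$ on $(0,y_0]$.

For $\ell=1$, the function $G=Pu_0$ has $G'\le C_0(\nu h)^{-1/2}$, so $hG'\le\frac12$ when $\nu L$ is large. Level 1 is then regular, and
\[
\omega[u_1](y)\le\omega[G](2y)\le\min\{\sqrt y,\ 2C_0y(\nu h)^{-1/2}\}.
\]
For $y\le\epsilon$ and large $\nu L$, the second bound is at most $Ay/(2\epsilon)\le W(y)$. The inequality $\sqrt y\le A\ln(2y/\epsilon)$ holds at $y=\epsilon$ for large $\nu L$, and at $y_0$ by Eq.~\eqref{y0}. It holds in between by convexity in $\ln y$. This settles $\ell=1$.

Assume the claim at level $\ell$, and let $G=Pu_\ell$. The bound $M+\sqrt y$ and Eq.~\eqref{y0} give $\omega[u_\ell](y)\le W(y)+\sqrt y\,\mathbf 1_{y>4y_0}$ for all $y>0$. For $\zeta\ge2z$ the kernel in Eq.~\eqref{refl} is at most $C_0\nu hz/\zeta^3$. Hence
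\[
\omega[G](z)\le PW(z)+C_0\nu h\,z\,y_0^{-3/2},\qquad z\le2y_0 .
\]
Take $y\le y_0$ and $z=y+hW(y)\le2y$. Concavity gives $W(y)\ge My/y_0$. So the term subtracted in Eq.~\eqref{super} is at least $c_1\nu h\,y\,y_0^{-3/2}/(2\gamma)$. For small $\gamma$ we conclude that
\[
\omega[G](y+hW(y))\le W(y),\qquad 0<y\le y_0 .
\]
Letting $y\to0$ gives $\sup hG'<1$. Thus $\Phi=\mathrm{id}-hG$ is an increasing bijection, level $\ell+1$ is regular, and $u_{\ell+1}=G\circ\Phi^{-1}$. Moreover, $\Phi$ maps each interval of length $2(y+hW(y))$ onto one of length at least $2y$. Therefore $\omega[u_{\ell+1}](y)\le W(y)$ for $y\le y_0$. \hfill$\square$

\section{Motion of fronts}

In this section $L\to\infty$ and $\nu\ln L\to\lambda\in(0,\infty)$. In particular $\nu\to0$ and $h/\nu\to0$.

A \emph{front} on $[s_0,s_1]\subset[0,1]$ is a function $w(s,x)=\phi(s,x-X(s))$, nondecreasing and left continuous in $x$, with $X\in C^1$. On each side of $y=0$ we require $|\partial_y^k\phi|\le C(1+|y|)^{1/2-k}$ for $k=0,1,2$, and that $\phi_s$ be bounded and uniformly continuous. We set
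\[
d=\phi(s,0+)-\phi(s,0-),\qquad \bar w=\tfrac12[\phi(s,0+)+\phi(s,0-)],\qquad c=-X'(s),
\]
and require $d>0$. Write $w_\varepsilon(s,x)=w(s,x-\varepsilon)-\varepsilon$.

\begin{lemma}\label{front}
Fix a sign, and let $w$ be a front with
\[
w_s\le ww_x\ \text{ off the jump},\qquad c\le\bar w\pm\tfrac12d\,p(d)^2 .
\]
Suppose that, for every $\varepsilon>0$ and all large $L$, we have $u_\ell^\pm\ge w_\varepsilon(\ell h,\cdot)$ at $\ell=\lceil s_0L\rceil$. Then, for every $\varepsilon>0$ and all large $L$, this holds at all levels with $s_0\le\ell h\le s_1$. The same is true with the two conditions on $w$ reversed and the bound replaced by $u_\ell^\pm\le w_{-\varepsilon}(\ell h,\cdot)$.
\end{lemma}

The last statement follows from the first by the symmetry $(x,u)\mapsto(-x,-u)$, which exchanges largest and smallest roots.

To prove the first, replace $w$ by $w(s,x-2\sigma s)-\sigma s$ with $\sigma>0$ arbitrarily small. We may then assume that $ww_x-w_s\ge\sigma$ and that the speed condition is strict. By compactness, it suffices to prove the lemma on subintervals of a small neighborhood of each time $s_*$. We do so by inserting a profile, on a logarithmic scale, into the jump.

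\subsection{Inner profiles}

We need $C^2$ functions $a,b$ on an interval $[-\lambda',0]$, with $\lambda'>\lambda$, such that
\[
a(0)=\phi(s_*,0+)-c,\qquad b(0)=c-\phi(s_*,0-),
\]
and
\begin{equation}
a>0,\qquad b'\ge0,\qquad \pi aa'>a+b>\max(0,\pi bb').
\label{profile}
\end{equation}
For the lower sign we also need $b(-\lambda)<0$. Here $c$, $d$ and $\bar w$ are evaluated at $s_*$. The shift $(a,b)\mapsto(a+\gamma,b-\gamma)$ with $\gamma>0$ preserves these inequalities. So a profile for one speed gives a profile for every smaller speed.

Suppose that $0<|c-\bar w|<d/2$, and put $q=(2|c-\bar w|/d)^{1/2}$. Solve
\[
\pi aa'=a+b,\qquad \pi bb'=a+b
\]
backward from $\tau=0$. The quantity $|b^2-a^2|=q^2d^2$ is conserved, so $n=a+b$ satisfies $d\tau/dn=\frac\pi4(1-q^4d^4/n^4)$. The smaller of $a,b$ reaches zero when $n=qd$. This happens at $\tau=-T$, where
\[
T=\frac{\pi d}{4}\Big(1-\frac43q+\frac13q^4\Big).
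\]
The bracket decreases from 1 to 0 on $[0,1]$. Now multiply the two right-hand sides by $1+\gamma$ and $1-\gamma$, respectively. For small $\gamma>0$ the perturbed solution satisfies Eq.~\eqref{profile} on any given compact part of $(-T,0]$.

\emph{Upper sign, $p(d)>0$.} We may assume $c>\bar w$. Then $q<p(d)$, so $T>\lambda$, and the perturbed solution is the required profile.

\emph{Lower sign, or $p(d)=0$.} Choose $\hat c>c$ with $\bar w-d/2<\hat c<\bar w-dp(d)^2/2$. For the speed $\hat c$ we have $b<a$ and $q>p(d)$, so $T<\lambda$. A perturbed solution therefore reaches $0<b<\hat c-c$ at some $\tau_1>-\lambda$. Shifting by $\hat c-c$ gives a profile for $c$ on $[\tau_1,0]$ with $b(\tau_1)<0$.

Extend $b$ to the left as a nondecreasing $C^2$ function that becomes constant after a very short interval. Extend $a$ by solving $\pi aa'=\chi(\tau)(a+b)$, where $\chi>1$ is a smooth bounded extension of the ratio $\pi aa'/(a+b)$. On the short interval $a$ and $a+b$ stay positive. Beyond it, $a=-b>0$ is an equilibrium and cannot be reached. Thus Eq.~\eqref{profile} persists, and $b(-\lambda)<0$.

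\subsection{The barrier}

Fix $K>1+\max(|a|+|b|)$. Define
\[
\rho(y)=\begin{cases}y+\nu h,&y>0,\\ |y|+Kh,&y\le0,\end{cases}\qquad
\tau(y)=\nu\ln\frac{\rho(y)}{1+\rho(y)},\qquad
\psi(y)=\begin{cases}a(\tau(y))-a(0),&y>0,\\ b(0)-b(\tau(y)),&y\le0 .\end{cases}
\]
For large $L$ we have $\tau(y)\in[-\lambda',0]$, and $\tau(0\pm)\to-\lambda$. Also $\tau(y)-\tau(y')=o(1)$ uniformly when $\big||y|-|y'|\big|\le Kh$.

From now on $\phi$ and $X$ refer to $w_\varepsilon$, with $\varepsilon$ small. Put $\tilde\phi=\phi+\psi$ and $\tilde w(s,x)=\tilde\phi(s,x-X(s))$. We separate an inner region $|y|\le y_1$ from an outer one. The symbol $\delta$ denotes errors that become uniformly as small as we wish when $y_1$, $\varepsilon$ and the time neighborhood are small and $L$ is then large.

The function $\tilde w$ is nondecreasing in $x$, since its jump is $(a+b)(-\lambda)+\delta>0$. As $\psi\to0$ uniformly away from $y=0$, we have $w_{2\varepsilon}\le\tilde w\le w_{\varepsilon/2}$ for large $L$. It therefore suffices to propagate the inequality $u_\ell^\pm\ge\tilde w(\ell h,\cdot)$. We will show that
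\begin{equation}
\big(P\tilde w(s,\cdot)\big)(x+hm)>m
\label{step}
\end{equation}
for every point $(x,m)$ of the graph of $\tilde w(s+h,\cdot)$ off the jump. For the lower sign we will also show it on the vertical segment that fills the jump.

For the upper sign, Eqs.~\eqref{step} and \eqref{roots} give the induction step at once. For the lower sign, let $m_*=u_{\ell+1}^-(x_*)$. Take the point $(x,m)$ of the filled graph with $x+hm=x_*+hm_*$. Then $m_*=Pu_\ell^-(x+hm)>m$. Hence $x_*<x$, and $\tilde w(s+h,x_*)\le m<m_*$, as required.

\subsection{Effect of the convolution}

For $0<|z|\le2y_1$ we claim that
\begin{equation}
P\tilde\phi(z)-\tilde\phi(z)=-\frac{\sgn z}{\pi}\arctan\Big(\frac{\nu h}{|z|}\Big)\,\big[(a+b)(\tau(z))+\delta\big].
\label{conv}
\end{equation}
Subtract from $\tilde\phi$ the step function $\zeta\mapsto\tilde\phi(|z|\sgn\zeta)$. The step produces the stated term, and the remainder vanishes at $z$. Put $\hat z=|z|+\nu h$.

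The part of the remainder due to $\psi$ is at most $C\nu\big|\ln[(|\zeta|+\nu h)/\hat z]\big|$ in absolute value. If $|z|\le\nu h$, its integral against $g(\zeta-z)$ is $O(\nu)$. If $|z|>\nu h$, use the symmetry of $g$ and $|\psi''|\le C\nu/z^2$ on $|\zeta-z|\le|z|/2$. Elsewhere use $g(\zeta-z)\le\nu h/(\zeta-z)^2$. In both cases the integral is $O(\nu\cdot\nu h/\hat z)$.

The part due to $\phi$ is at most $C\min(|\zeta-z|,|\zeta-z|^{1/2})$, and has a bounded second derivative on $|\zeta-z|\le|z|/2$. The same splitting bounds its integral by $C\nu h\ln(2/\hat z)$.

Both errors are of the form $\delta\,\nu h/\hat z$, and $\arctan(\nu h/|z|)$ is comparable to $\nu h/\hat z$. This proves Eq.~\eqref{conv}.

\subsection{Proof of Eq.~\eqref{step}}

Let $y=x-X(s+h)$, $c_h=[X(s)-X(s+h)]/h$ and $z=y+h(m-c_h)$. We must show that $P\tilde\phi(s,z)>m$. For $y\ne0$ the difference is $T_1+T_2+T_3$, where
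\[
T_1=P\tilde\phi(s,z)-\tilde\phi(s,z),\qquad T_2=\psi(z)-\psi(y),\qquad T_3=\phi(s,z)-\phi(s+h,y).
\]
If $y$ and $z$ have the same sign, Taylor's formula gives
\begin{equation}
T_3=h\,[(m-c)\phi_y-\phi_s+o(1)]\ge h\,[\sigma/2-C|\psi(y)|].
\label{T3}
\end{equation}

\emph{Outer region, $|y|\ge y_1$.} Here $|z-y|\le Ch(1+|y|)^{1/2}\le|y|/2$. Near $z$ the function $\tilde\phi$ has a bounded second derivative, and its increments grow at most like a square root. So $T_1=O(\nu h)$. Also $T_2=O(\nu h)$, because $|\psi'|\le C\nu/y^2$. Since $\psi(y)=O(\nu)$, Eq.~\eqref{T3} makes the sum positive.

In the next two cases $a$, $b$ and their derivatives are evaluated at $\tau(y)$.

\emph{Right side, $0<y\le y_1$.} Now $z-y=h(a+\delta)$, so $z\gg\nu h$. Equation~\eqref{conv} and $\psi'=\nu a'/[\rho(1+\rho)]$ give
\[
T_1+T_2\ge\frac{\nu h}{z}\Big(aa'-\frac{a+b}{\pi}+\delta\Big).
\]
Moreover $|\psi(y)|\le C\nu\ln(2/z)+o(1)$, so $T_3\ge-|\delta|\nu h/z$. The sum is positive by Eq.~\eqref{profile}.

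\emph{Left side, $-y_1\le y<0$.} Now $z-y=-h(b+\delta)$. Suppose first that $z<0$. Then $|z|\le\rho=\rho(y)$ and $\nu h/\rho\to0$. If $z\ge y$, then $T_2\ge0$. If $z<y$, then $T_2\ge-(\nu h/\rho)(bb'+\delta)$. Treating $T_3$ as before,
\[
T_1+T_2+T_3\ge\frac{\nu h}{\rho}\Big(\frac{a+b}{\pi}-\max(0,bb')+\delta\Big)>0 .
\]
If instead $z\ge0$, then $|y|\le Kh$. Monotonicity and Eq.~\eqref{conv} give
\[
P\tilde\phi(s,z)\ge P\tilde\phi(s,y)\ge\tilde\phi(s,y)+\nu/C .
\]
This exceeds $m=\tilde\phi(s,y)+O(h)$.

\emph{Vertical segment, lower sign.} Here $y=0$ and $m-c_h\ge-b(-\lambda)+\delta>0$, so $h/C\le z\le Kh$. Equation~\eqref{conv} gives $T_1\ge-C\nu$, whereas $\psi(z)-\psi(0+)\ge C^{-1}\nu\ln(1/\nu)$. Since $m\le\tilde\phi(s,0+)+Ch$,
\[
P\tilde\phi(s,z)-m\ge C^{-1}\nu\ln(1/\nu)-C\nu-Ch>0 .
\]
This completes the proof of Lemma~\ref{front}. \hfill$\square$

\section{Weak heterogeneity}

\begin{lemma}\label{weak}
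Consider QIF neurons with symmetric stable offsets of index $\alpha>\frac12$. If $N=L\,E\min(|\xi_1|,|\xi_1|^{1/2})$ is smaller than an absolute constant, then $u_L^-(-\frac18)<u_L^+(-\frac18)$.
\end{lemma}

\emph{Proof.} Take $x=-\frac18$ and let $S_\ell=\sum_{k>\ell}|\xi_k|$. Separating the offsets larger than 1 gives $E\sqrt{S_0}\le N+\sqrt N$. Let $\mathcal G_\ell\in\mathcal F_\ell$ be the event that $S_k\le(L-k)h/16$ for all $k\ge\ell$, and let $\mathcal G=\mathcal G_0$.

On $\mathcal G_\ell$, the event $\mathcal G$ can fail only if some running average of $\min(|\xi_\ell|,1),\min(|\xi_{\ell-1}|,1),\ldots$ exceeds $h/16$. These averages form a reverse martingale. Doob's maximal inequality gives $E_\ell\mathbf 1_{\mathcal G^c}\le16N$ on $\mathcal G_\ell$.

First take $Y=\frac12\mathbf 1_{\mathcal G}$. On $\mathcal G$ we have $I_0\ge-\frac18-\frac1{16}+\frac12-8N\ge\frac14$ for small $N$. So $Y\le u_0(I_0)$ everywhere, and Eq.~\eqref{comp} gives $u_L^+(x)\ge\frac12-8N$.

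Next take $Y=2(1+\sqrt{S_0})\mathbf 1_{\mathcal G^c}$, and use $\sqrt{S_0}\le\sqrt{S_\ell}+\sqrt{S_0-S_\ell}$. On $\mathcal G_\ell$ we get $Y_\ell\le64N+2(N+\sqrt N)\le\frac1{16}$. Hence $I_0\le0$ on $\mathcal G$. Off $\mathcal G$ we have $Y_\ell\le4+2\sqrt{S_0}$, so $I_0\le S_0+4+2\sqrt{S_0}\le Y^2$. Thus $Y\ge u_0(I_0)$ everywhere, and $u_L^-(x)\le Y_L\le\frac1{16}$. \hfill$\square$

\section{Proofs of the theorems}

\subsection{Theorem~\ref{t2}}

Take $D$ as the independent variable in Eq.~\eqref{ode}, and put $e=2D-s$. The equation becomes linear:
\[
\frac{ds}{dD}=\frac{2e}{D(1\mp p^2)},\qquad \frac{de}{dD}=2-\frac{2e}{D(1\mp p^2)} .
\]
So $e$ stays positive and $s$ increases. While $p=0$ we have $e=2D/3$. Once $p>0$, comparison gives $e<2D/3$ for the upper sign and $e>2D/3$ for the lower sign. In the first case $s\ge4D/3$, and in the second $ds/dD\ge2/3$. Thus $D_\pm(s)$ exists for all $s\ge0$.

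If $\lambda<\lambda_c$, it follows that $\frac12<D_+(1)<\frac34<D_-(1)$. If $\lambda\ge\lambda_c$, then $D_\pm(1)=\frac34$. This gives the statements about $x^\pm$.

For small $\gamma>0$, let $D^\gamma$ solve Eq.~\eqref{ode} with $D^\gamma(0)=\gamma$. While $p=0$ it is given by $s=\frac43(D-\gamma^3/D^2)$. Hence $D^\gamma\to D_\pm$ uniformly on $[0,1]$ as $\gamma\to0$. Define
\[
X^\gamma=(D^\gamma)^2-sD^\gamma,\qquad
w^\gamma(s,x)=\Big(\frac s2+\sqrt{x+\frac{s^2}4}\Big)\mathbf 1_{x>X^\gamma(s)} .
\]
This is a front, because $X^\gamma+s^2/4=e^2/4>0$. It solves $w_s=ww_x$ off the jump. Its speed is $D-e\,dD/ds=\frac D2(1\pm p^2)$, so both conditions of Lemma~\ref{front} hold with equality.

Initially $w^\gamma(0,x)\le u_0(x)\le w^\gamma(0,x+\gamma^2)$. The lemma therefore gives, for every $\varepsilon>0$, all large $L$, and all $\ell$ and $x$,
\begin{equation}
w^\gamma(\ell h,x-\varepsilon)-\varepsilon\le u_\ell^\pm(x)\le w^\gamma(\ell h,x+\gamma^2+\varepsilon)+\varepsilon .
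\label{sandwich}
\end{equation}
Take $\ell=L$, and let $L\to\infty$ and then $\varepsilon,\gamma\to0$. \hfill$\square$

\subsection{Theorem~\ref{t1}}

If the theorem failed, there would be counterexamples with $L\to\infty$ and $\nu\ln L\to\lambda\in[0,\infty]\setminus\{\lambda_c\}$. They would be monostable if $\lambda<\lambda_c$ and multistable if $\lambda>\lambda_c$. We exclude each case.

If $\lambda=0$, then $N\le C\nu\ln(2L/\nu)\to0$, and Lemma~\ref{weak} gives multistability.

If $0<\lambda<\lambda_c$, Theorem~\ref{t2} gives two steady states at $x=-3/16$.

If $\lambda_c<\lambda<\infty$, choose $M>3/8$ and $\theta<1$ with $2\theta\lambda/\pi>M$. We have $2\omega[w^\gamma(s,\cdot)](y)\le D^\gamma(s)+\sqrt{2y}$, and $D^\gamma(s)\to3s/4$ uniformly. With $\gamma$ and $\varepsilon$ small, Eq.~\eqref{sandwich} gives $\omega[u_\ell^+](y)\le M+\sqrt y$ at all levels. Since $\nu\ln(M^2L/C_\theta\nu)\to\lambda$, Lemma~\ref{nofold} gives monostability.

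If $\lambda=\infty$, Eq.~\eqref{apriori} allows $M=(1+3\mu)/2$. Then $M^2/\nu$ is bounded below and $M=O(1+\sqrt\nu)=o(\nu\ln L)$. Lemma~\ref{nofold} applies with $\theta=\frac12$. \hfill$\square$

\subsection{Theorem~\ref{t3}}

The recursion now holds with $u_0=JF$, $x=\eta_0$ and $\nu=\Delta$. We use two classical facts about $u_s=uu_x$ \cite{Daf}. First, a bounded weak solution that is nondecreasing in $x$ satisfies Oleinik's condition, so it is the unique entropy solution and is given by the Lax-Oleinik formula. Second, uniformly bounded entropy solutions depend continuously on their data in $L^1_{\rm loc}$.

Let $u$ be the entropy solution with data $u_0$. By the Lax-Oleinik formula, $u(s,\cdot)/J$ is the Maxwell rate for the coupling $sJ$. The largest jump of $u(s,\cdot)$ is therefore $JH(sJ)$.

\emph{Regular levels converge to $u$.} Let level $\ell+1$ be regular, let $G=Pu_\ell$, and let $\varphi$ be a test function. Changing variables and using $\|P\varphi-\varphi\|_{L^1}=O(\nu h)$,
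\[
\int\varphi\,u_{\ell+1}=\int\varphi(y-hG)\,G\,(1-hG')\,dy=\int\varphi\,u_\ell-\frac h2\int\varphi'G^2+O(h^2+\nu h).
\]
The functions $u_\ell$ are monotone and uniformly bounded, so $G-u_\ell\to0$ in $L^1_{\rm loc}$, uniformly in $\ell$. The display also gives weak equicontinuity in $s=\ell h$. By Helly's theorem subsequences converge, and each limit is a nondecreasing weak solution with data $u_0$. It is therefore $u$.

All the functions take values between the limits of $u(s,\cdot)$ at $\pm\infty$. So, along regular levels with $\ell h\to s$, for every $\varepsilon>0$ and large $L$,
\begin{equation}
u(s,x-\varepsilon)-\varepsilon\le u_\ell(x)\le u(s,x+\varepsilon)+\varepsilon\qquad\text{for all }x .
\label{levy}
\end{equation}

\emph{The case $\lambda>\frac\pi4JH(J)$.} Choose $M$ with $JH(J)/2<M<2\lambda/\pi$. There is $y_1>0$ such that $\omega[u_\ell](y_1)\le M$ at all regular levels for large $L$. Otherwise Eq.~\eqref{levy} would give some $u(s,\cdot)$ with $s\le1$ a jump of at least $2M$. By boundedness, $\omega[u_\ell](y)\le M+B\sqrt y$ for a constant $B$. We may take $B$ to bound the H\"older-$\frac12$ constant of $u_0$ as well.

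The recursion is invariant under $(x,u,\nu)\mapsto k(x,u,\nu)$. This scaling multiplies $B$ by $\sqrt k$ and preserves $\lambda/M$. So we may assume $B\le1$, and Lemma~\ref{nofold} gives monostability.

\emph{The case $\lambda<\frac\pi4JH(J)$.} Suppose that the network is monostable along a subsequence. Then all levels are regular and Eq.~\eqref{levy} holds for all $s$. Since $H$ is continuous at $J$, at some time $s_0<1$ the solution $u$ jumps at a point $x_0$ from $u_{\rm l}$ to $u_{\rm r}$, with $d=u_{\rm r}-u_{\rm l}>4\lambda/\pi$. Put
\[
c=\tfrac12(u_{\rm l}+u_{\rm r})+\tfrac14d\,p(d)^2 .
\]
Choose a smooth nondecreasing $\chi$ with $0\le\chi\le u(s_0,\cdot)$, which vanishes far to the left and equals $(u_{\rm l}-\gamma)_+$ near $x_0$. Let $w=u_{\rm r}$ for $x>x_0-c(s-s_0)$, and $w=\chi(x)$ otherwise. For small $\gamma$ and a short time, $w$ satisfies the hypotheses of Lemma~\ref{front} with the upper sign.

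With Eq.~\eqref{levy}, this gives $u\ge u_{\rm r}$ for $x>x_0-c(s-s_0)$ during that time. But the rescalings of $u$ about $(s_0,x_0)$ converge to the Riemann solution, whose shock has speed $\frac12(u_{\rm l}+u_{\rm r})<c$. This is a contradiction. \hfill$\square$

\subsection{Theorem~\ref{t4}}

One offset has scale $\sigma=\nu L^{-1/\alpha}$. For $\alpha>1$ we have $N\le LE|\xi_1|=C\nu L^{1-1/\alpha}$. For $\frac12<\alpha<1$, the bound $g(\zeta)\le C\sigma^\alpha|\zeta|^{-1-\alpha}$ gives $N\le C\nu^\alpha$. Lemma~\ref{weak} proves both statements about multistability.

Let $\alpha>1$ and $G=Pu_\ell^\pm$. Write $G'(x)=\int[u_\ell^\pm(x-\zeta)-u_\ell^\pm(x)]g'(\zeta)\,d\zeta$. Equation~\eqref{apriori} and $\sigma\le\nu$ give
\[
hG'\le\frac{C(1+\sqrt\nu)}{\nu L^{1-1/\alpha}} .
\]
Since $\nu\le\nu L^{1-1/\alpha}$, this is less than 1 once $\nu L^{1-1/\alpha}$ exceeds a constant. All levels are then regular. \hfill$\square$

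\section{Proof of Proposition~\ref{stab}}

At a steady state of Eq.~\eqref{fre}, $v=-\Delta/(2\pi Lr)<0$. Linearizing and eliminating the voltage gives
\[
\frac{(\beta-2v)^2+4\pi^2r^2}{2r}\,\tilde r=\frac JL\sum_{\ell=1}^LE_\ell\tilde r .
\]
Multiply by the conjugate of $\tilde r$ and average. With $\tilde r_\ell=E_\ell\tilde r$,
\[
\beta^2E\frac{|\tilde r|^2}{2r}+\beta\,E\frac{2|v||\tilde r|^2}{r}+JQ=0,\qquad
Q=E\frac{|\tilde r_1|^2}{\gamma_1}-h\sum_{\ell=1}^LE|\tilde r_\ell|^2,\qquad
\gamma_1=\frac{Jr}{2(v^2+\pi^2r^2)} .
\]
The first two coefficients are positive and $Q$ is real. So every nonreal $\beta$ has negative real part. It remains to show that $Q\ge0$ at the extreme states.

Let $G_\ell=Pu_{\ell-1}^\pm$ and $\gamma_\ell=G_\ell'(I_\ell+hY_\ell)>0$. For $\ell=1$ this agrees with the formula above, because the steady input of a level-1 cluster is $\pi^2r^2-v^2$. An extreme root has $h\gamma_\ell\le1$.

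For $\ell<L$ the input $I_\ell$ has a density. By Sard's theorem it is almost surely a regular value of the proper map $\mathrm{id}-hG_\ell$. Then $h\gamma_\ell<1$ and $(u_\ell^\pm)'(I_\ell)=(\gamma_\ell^{-1}-h)^{-1}$. The jumps of $u_\ell^\pm$ only add to $G_{\ell+1}'$, so $E_{\ell+1}(\gamma_\ell^{-1}-h)^{-1}\le\gamma_{\ell+1}$. The Cauchy-Schwarz inequality now gives
\[
E_{\ell+1}\big[(\gamma_\ell^{-1}-h)|\tilde r_\ell|^2\big]\ge|\tilde r_{\ell+1}|^2/\gamma_{\ell+1}.
\]
Applying this for $\ell=1,\ldots,L-1$ yields $Q\ge(\gamma_L^{-1}-h)|\tilde r_L|^2\ge0$. \hfill$\square$

\end{document}
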